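# Combinatorial Cascading Bandits with Hidden Order: A Threshold at 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial cascading bandit, an agent chooses at most $K$ of $L$ independently failing items. It is rewarded if none fails, and otherwise learns which failed first. We ask what happens when the agent is shown one failed item but not the order in which the items were examined. The answer depends sharply on the success probability $f^*$ of the best solution. If $f^*\ge 1/\mathrm e$, then $n$-step regret $\tilde O(\sqrt{KLn}+K^6L)$ is achievable on every feasible set, even when an adversary picks the reported item. For any fixed $f^*<1/\mathrm e$, a hidden random order can force linear regret for a number of steps exponential in $K$. We also find the exact exponent. For fixed $K$ and $\varphi$, the minimax regret over problems with $f^*\ge\varphi$ is
$$\tilde\Theta\big(\min\{n,\ \sqrt{Ln}+L^{\lfloor\rho K\rfloor+1}\}\big),$$
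where $\rho$ is the largest root of $1-\rho=\varphi^\rho$. The threshold disappears when each solution has a fixed hidden order, and it does not arise for the disjunctive objective.

## 1 Introduction

Kveton *et al.* [10] introduced combinatorial cascading bandits to model the search for a reliable combination of unreliable parts. The agent chooses a tuple of items and observes the first that fails. This observation blames one item and clears all items before it. Their algorithm, `CombCascade`, uses both facts, because the cleared items supply the denominators of its estimates.

Often only the first fact is available. A transaction uses one replica of each of several services, and the abort message names one replica that was down. A build checks several components concurrently and stops with one error. The named item did fail, but the agent does not know which others were checked. The order has no effect on the reward, so it is natural to ask whether *the agent needs to know it*.

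With a known order, the problem is well understood. The bounds in [10] grow with $1/f^*$, and its authors asked whether this is intrinsic. Wang and Chen [18] removed that factor. Liu *et al.* [12] made the dependence on $K$ logarithmic, which gives regret $\tilde O(\sqrt{Ln}+L)$. We show that when the order is hidden, $f^*$ decides whether learning takes polynomially or exponentially many steps.

We make three contributions. In Section 2, we define the problem and propose an algorithm, `CombScreen`. In Section 3.1, we bound its regret under arbitrary reports, and show that fixed hidden orders cost only a polynomial amount for every $f^*$. In Section 3.2, we prove lower bounds for hidden random orders. They match our bound for arbitrary reports in the threshold, in the exponent of $L$, and in the leading term $\sqrt{KLn}$.

## 2 Cascading Bandits with Hidden Order

We write $e$ for an item and $\mathrm e$ for Euler's number. The notation $\tilde O$ hides absolute constants and polylogarithmic factors in $L$, $n$, and $1/\varphi$.

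### 2.1 Setting

The ground set is $E=\{1,\dots,L\}$. The feasible set $\Theta$ is a family of nonempty subsets of $E$, called *solutions*, each of size at most $K\le L$. The weights $\mathbf w_t(e)$ are Bernoulli with unknown means $\bar w(e)$, independent across items and time. Item $e$ *fails* at time $t$ if $\mathbf w_t(e)=0$. For $S\subseteq E$, let
$$f(S)=\prod_{e\in S}\bar w(e),\qquad \lambda(S)=-\ln f(S).$$
Let $A^*$ maximize $f$ over $\Theta$, and let $f^*=f(A^*)$.

At time $t$, the agent chooses $\mathbf A_t\in\Theta$. Its reward is one if no item of $\mathbf A_t$ fails. Otherwise the reward is zero and a *reporter* names one failed item of $\mathbf A_t$. We consider three increasingly general kinds of reporter.

- **Fixed order.** Each solution has its own ordering, unknown to the agent, and the first failed item is named. This is the model of [10] with the tuples known only as sets.
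- **Random order.** Each solution has its own unknown distribution over orderings. An ordering is drawn at each step, independently of the weights, and the first failed item is named.
- **Arbitrary.** The named item may depend in any way on the past, on $\mathbf A_t$, and on $\mathbf w_t$.

The regret is $R(n)=\mathbb E\sum_{t=1}^n(f^*-f(\mathbf A_t))$. The agent knows $\Theta$, $n$, and a number $\varphi\in(0,1)$ with $f^*\ge\varphi$.

Our results are stated in terms of
$$\gamma_j=\varphi^{j/K}-1+j/K,\qquad j^*=\min\{j\ge1:\gamma_j>0\}.$$
The function $x\mapsto\varphi^x-1+x$ is strictly convex, vanishes at $0$ with slope $1+\ln\varphi$, and is positive at $1$. So on $[0,1]$ it is nonpositive exactly on an interval $[0,\rho]$, and
$$j^*=\lfloor\rho K\rfloor+1\le K,\qquad \rho=0\iff\varphi\ge1/\mathrm e .$$
The number $\rho$ is also the survival probability of a branching process with $\mathrm{Poisson}(\ln(1/\varphi))$ offspring.

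### 2.2 `CombScreen` Algorithm

The quantity $\lambda(A)$ is linear in the incidence vector $x_A$ of $A$. It can therefore be learned from rewards alone, once the agent has enough solutions that succeed reasonably often. `CombScreen` uses the reports only to find these solutions. It has four ingredients.

*Covers.* A list $\mathcal B=(B_1,\dots,B_d)$ of solutions *covers* $A$ if $x_A=\sum_kc_kx_{B_k}$ for some $c$ with $\|c\|_2\le1$. We write $c(A)$ for the coefficient vector of least norm.

*Tests.* Given an accuracy $\eta$, a *test* of $A$ plays it for
$$T=\big\lceil\ln(2^{K+2}n^2)/(2\eta^2)\big\rceil$$
steps. It records the fraction $\hat f$ of successes and the fraction $\hat b(e)$ of steps in which $e$ is named. Given a threshold $\theta$, the test *accepts* if $\hat f\ge\theta$ and *rejects* otherwise.

*Screens.* A *screen* specifies $\theta$ and $\eta$, and uses the rejected tests to decide which solutions are still *plausible*. We give two screens in Section 3.1.

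*Runs.* A *run* of $A$ plays it until it succeeds. If there are $J$ failures, the run has *value* $H_J=\sum_{k=1}^J1/k$.

**Algorithm 1** (`CombScreen`). Let $\ell=\ln(2|\Theta|n^2)$ and $s_i=\lceil256\cdot4^i\ell\rceil$.

1. Start with an empty list $\mathcal B$. While some plausible solution is not covered by $\mathcal B$, test it. If it is accepted, append it to $\mathcal B$. Otherwise update the screen.
2. Let $\Theta_0$ be the set of solutions covered by $\mathcal B$. If it is empty, play arbitrarily from now on.
3. For phases $i=0,1,\dots$:
   - If $i\ge1$, empty $\mathcal B$, then append uncovered members of $\Theta_i$ one at a time until all are covered.
   - Make $s_i$ runs of each $B_k\in\mathcal B$, and let $\bar Y_k$ be their average value.
   - Set $\hat\lambda(A)=\sum_kc_k(A)\bar Y_k$ for all $A\in\Theta_i$.
   - Set $\Theta_{i+1}=\{A\in\Theta_i:\hat\lambda(A)\le\min_{\Theta_i}\hat\lambda+2^{-i-1}\}$.

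The algorithm searches exhaustively. Our guarantees concern its regret and not its running time.

### 2.3 Disjunctive Objective

In the disjunctive model of [10], the reward is one if some chosen item has weight one. Here the order does not need to be known, and the reports can be ignored.

**Proposition 1.** *In the disjunctive model, let $f^*=\min_{A\in\Theta}\prod_{e\in A}(1-\bar w(e))$. An agent that observes only its rewards can achieve $R(n)=\tilde O(\sqrt{KLf^*n}+KL)$.*

The proof is in Appendix D. The rest of the paper concerns the conjunctive model of Section 2.1.

## 3 Analysis

### 3.1 Upper Bounds

**Theorem 1.** *Let $j^*\le j\le K$. There is a screen for which, under any reporter, the regret of `CombScreen` is*
$$R(n)=\tilde O\left(\sqrt{KLf^*n}+\frac{KL}{\gamma_j^2}+\frac K{\gamma_j^3}\Big(\frac{6L}K\Big)^j\right).$$
*In particular, $R(n)=\tilde O(\sqrt{KLn}+K^6L)$ when $\varphi\ge1/\mathrm e$ and $j=1$.*

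*Proof outline.* Appendix A has the details. Two lemmas control the acceptances and the phases. The first says that covers are short.

**Lemma 1.** *A list of solutions in which none is covered by its predecessors has length at most $D=4L\log_2(2L)$.*

The second says that a run measures $\lambda(A)$ without bias, and with noise that stays bounded however small $f(A)$ is.

**Lemma 2.** *If $f(A)>0$, the value $Y$ of a run of $A$ satisfies $\mathbb E\exp(\alpha(Y-\lambda(A)))\le\exp(4\alpha^2)$ for $|\alpha|\le1/2$.*

It remains to count rejections. The reporter can name an item of $S$ only when some item of $S$ fails, which has probability $1-f(S)$. An average $j$-subset of $A^*$ therefore receives reports at rate at most $1-\varphi^{j/K}$. An average $j$-subset of a solution that nearly always fails receives them at rate about $j/K$. The difference is $\gamma_j$. We keep an upper bound on $f(S)$ for every $j$-set $S$, and show that each rejection lowers the sum of these bounds substantially. ∎

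Under fixed orders, the regret is polynomial at every value of $f^*$. The orders of different solutions need not be related.

**Theorem 2.** *There is a screen for which, under any fixed-order reporter, the regret of `CombScreen` is*
$$R(n)=\tilde O\big(\sqrt{KLf^*n}+K^7L^4/\varphi^8\big).$$

*Proof outline.* Appendix B has the details. There can be exponentially many hidden orders, so we cannot learn them all. Instead we use an identity that holds for every order. For $q,b\in[0,1]$ and $\theta\in(0,1]$, define
$$\psi(q,b)=-\ln\Big(1-\frac{qb}{b+\theta q}\Big),\qquad\psi(0,0)=0.$$

**Lemma 3.** *Let $b(e)$ be the probability that $e$ is named when $A$ is examined in some fixed order. Then*
$$\sum_{e\in A}\psi\big(1-\bar w(e),\,b(e)\big)=\ln\frac{1+\theta}{f(A)+\theta}.$$
*Moreover, $\psi(q,0)=0$, $\ 0\le\psi(q,b)\le\min\{-\ln(1-q),\,1/\theta\}$, and*
$$|\psi(q,b)-\psi(q',b')|\le\frac2\theta|q-q'|+\frac2{\theta^2}|b-b'|.$$

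Each test thus gives an approximate equation for the unknown means. After discretization, the equations are linear in a space of polynomial dimension. A rejected solution gives an equation that is far from being implied by the earlier ones, and this can happen only polynomially often. ∎

### 3.2 Lower Bounds

Our lower bounds use the *product set*. Its $L=mK$ items form $K$ groups of size $m\ge2$, and a solution takes one item from each group.

**Theorem 3.** *Fix $\varphi\in(0,1)$ and any agent on the product set. Each bound below holds for some $\bar w$ with $f^*=\varphi$ and some random-order reporter.*

*(a) For all $n$, $\ R(n)\ge\frac\varphi2\min\{n,\lfloor N/2\rfloor\}$, where $N=m^{j^*}/\binom K{j^*}$.*

*(b) For $n\ge(KL/\varphi)\max\{1,(\ln\varphi)^{-4}\}$, $\ R(n)\ge\frac1{23}\sqrt{\varphi(1-\varphi)KLn}$.*

*Proof outline.* Appendix C has the details. In both parts, the reporter makes the named item uniform on the chosen solution, so that it carries no information.

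**Lemma 4.** *Let $A$ be a solution of size $K$ that is split into two parts, with $\bar w$ constant on each. Suppose that each part $X$ satisfies*
$$1-f(X)\ge\frac{|X|}K(1-f(A)).\tag{1}$$
*Then there is a random order under which every item of $A$ is named with probability $(1-f(A))/K$.*

In part (a), all items outside $A^*$ always fail. Condition (1) then holds for every solution that shares fewer than $j^*$ items with $A^*$. The agent learns nothing until it guesses $j^*$ optimal items at once. In part (b), all items are nearly equally reliable, and (1) holds for every solution. ∎

### 3.3 Discussion

**The threshold.** Fix $\varphi<1/\mathrm e$ and let $m=\lceil2\mathrm e/\rho\rceil$. Since $j^*>\rho K$, we have $\binom K{j^*}\le(\mathrm e/\rho)^{j^*}$ and so $N\ge2^{\rho K}$. The regret is then linear for exponentially many steps, although $L=O(K)$. For $\varphi\ge1/\mathrm e$, Theorem 1 is polynomial.

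The table shows how the worst-case number of steps needed to reach a small constant average regret grows with $K$ and $L$. The last row holds because, with zero means outside $A^*$, an agent without reports must guess $A^*$ among $m^K$ solutions.

| Feedback | $f^*\ge1/\mathrm e$ | fixed $f^*<1/\mathrm e$ |
|---|---|---|
| Known order [10, 12, 18] | polynomial | polynomial |
| Hidden fixed order | polynomial | polynomial |
| Hidden random order, or arbitrary reports | polynomial | exponential |
| Reward only | exponential | exponential |

**The exponent.** Our bounds also match below the threshold.

**Corollary 1.** *Fix $K$ and $\varphi$. Consider problems with at most $L$ items, $f^*\ge\varphi$, and random-order or arbitrary reporters. For all large $L$ and all $n$, the minimax regret is $\tilde\Theta(\min\{n,\sqrt{Ln}+L^{j^*}\})$, with constants that depend on $K$ and $\varphi$.*

*Proof.* The upper bound follows from Theorem 1 with $j=j^*$ and from $R(n)\le n$. For the lower bound, let $m=\lfloor L/K\rfloor$. Theorem 3(a) gives $\Omega(\min\{n,L^{j^*}\})$, which is $\Omega(n)$ when $n=O(L)$. For larger $n$, Theorem 3(b) also gives $\Omega(\sqrt{Ln})$. ∎

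For example, let $K=10$. The additive term is of order $L$ at $\varphi=0.4$. At $\varphi=0.25$ we have $\rho=1/2$, and it is of order $L^6$.

**The leading term.** For constant $f^*\in(0,1)$ and large $n$, Theorems 1 and 3(b) give the rate $\sqrt{KLn}$, against $\sqrt{Ln}$ with a known order [12]. So even above the threshold, a hidden random order costs a factor of $\sqrt K$, up to logarithms.

## 4 Related Work

Cascading bandits were proposed in [9] and extended to general feasible sets in [10]. Sharper bounds appear in [12, 17, 18]. All these analyses need the agent to know which items were examined.

Three other lines of work have feedback close to ours. Bei *et al.* [5] solve hidden constraint satisfaction problems with an oracle that names an arbitrary violated constraint. Their inputs are deterministic, so a correct solution is never blamed. Our threshold arises because the optimal solution also fails sometimes. Cesa-Bianchi and Papini [6] study bandits on subsets in which one chosen item is revealed along with the total reward. That item follows a known Plackett–Luce rule, and the reward is additive. Kosoy [11] studies a general model in which an adversary picks each outcome distribution from a set that depends on the action. Our arbitrary reporter is an adversary of this type. To our knowledge, none of these works contains the threshold or the separation between fixed and random orders. A fixed-order reporter with one order common to all solutions corresponds to the choice model of Manzini and Mariotti [14].

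We borrow several tools. The constraint on reports behind Theorem 1 is Artstein's inequality for selections from a random set [1], and Lemma 4 is an explicit case of its converse. Our covers are the volumetric spanners of Hazan and Karnin [8], which develop an idea of Awerbuch and Kleinberg [4]. Step 3 of the algorithm is phased elimination [13]. The unbiased estimator $H_J$ is due to DeGroot [7]; see also [16]. The determinant argument in Appendix B is the one used to bound the eluder dimension of linear classes [15]. After the reduction to reward-only feedback, the proof of Theorem 3(b) follows [2, 3].

## 5 Conclusions

A report of one failed item, however it is chosen, suffices for polynomial regret when the best solution succeeds with probability at least $1/\mathrm e$. Below this level, fixed hidden orders remain learnable, while random ones impose a cost of order $L^{\lfloor\rho K\rfloor+1}$.

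Several questions remain open. We do not know whether our bounds can be attained with only a linear optimization oracle. The exponents in Theorem 2 are not optimized, and we do not know whether fixed orders require the factor $\sqrt K$. Finally, the random orders in Theorem 3 depend on the chosen solution. A random order of the whole ground set, drawn independently of the solution, may be easier.

## References

[1] Z. Artstein. Distributions of random sets and random selections. *Israel Journal of Mathematics*, 1983.

[2] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[4] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*, 2004.

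[5] X. Bei, N. Chen, and S. Zhang. On the complexity of trial and error. *STOC*, 2013.

[6] N. Cesa-Bianchi and M. Papini. $m$-set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.

[7] M. DeGroot. Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*, 1959.

[8] E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 2016.

[9] B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015.

[10] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Combinatorial cascading bandits. *NIPS*, 2015.

[11] V. Kosoy. Imprecise multi-armed bandits. arXiv:2405.05673, 2024.

[12] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. Lui, and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *NeurIPS*, 2022.

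[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] P. Manzini and M. Mariotti. Stochastic choice and consideration sets. *Econometrica*, 2014.

[15] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NIPS*, 2013.

[16] B. van Opheusden, L. Acerbi, and W. J. Ma. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLoS Computational Biology*, 2020.

[17] D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant. Minimax regret for cascading bandits. *NeurIPS*, 2022.

[18] Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NIPS*, 2017.

## A Proof of Theorem 1

Section A.1 bounds the regret in terms of the number of rejections, for any screen. Section A.2 defines our first screen and counts its rejections.

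### A.1 From Rejections to Regret

Call a test of $A$ *accurate* if, for every $S\subseteq A$, the fraction of its steps in which no item of $S$ fails is within $\eta$ of $f(S)$. Under a fixed-order reporter, we also require $|\hat b(e)-b(e)|\le\eta$ for all $e\in A$. These are at most $2^{K+1}$ conditions on averages of i.i.d. indicators. By Hoeffding's inequality, given the past, a test is inaccurate with probability at most $2^{K+2}\exp(-2T\eta^2)\le n^{-2}$.

Call a screen *$M$-valid* if $\eta\le\theta/2$ and, as long as all tests are accurate, $A^*$ stays plausible and at most $M$ tests reject.

**Lemma 5.** *With an $M$-valid screen, $R(n)=O\big(\sqrt{f^*nD\ell}+D\ell/\theta+(D+M)T\big)$.*

*Proof.* For the analysis, let the algorithm continue past time $n$. Let $\varepsilon_i=2^{-i-2}$. Call phase $i$ *accurate* if $|\hat\lambda(A)-\lambda(A)|\le\varepsilon_i$ for all $A\in\Theta_i$. Call a test or phase *regular* if all earlier tests and phases were accurate.

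*Invariants.* Suppose that phase $0$ is regular. Then $A^*$ is plausible when Step 1 ends, so $A^*\in\Theta_0$. Every accepted solution has $f\ge\theta-\eta\ge\theta/2$. An accurate phase $i$ keeps $A^*$, and keeps only solutions with $\lambda(A)-\lambda(A^*)\le4\varepsilon_i$. Hence, in a regular phase $i\ge1$, every $A\in\Theta_i$ satisfies $\lambda(A)-\lambda(A^*)\le2^{1-i}$. This gives
$$f(A)\ge f^*/\mathrm e,\qquad f^*-f(A)\le2^{1-i}f^*.\tag{2}$$

*Concentration.* Condition on the start of a regular phase $i$, and fix $A\in\Theta_i$. Each $B_k$ has $f(B_k)>0$, and each item of $A$ lies in some $B_k$. So all relevant items have positive means, and $\lambda(A)=\sum_kc_k(A)\lambda(B_k)$. The runs are independent and $\|c(A)\|_2\le1$, so Lemma 2 gives
$$\mathbb E\exp\big(\alpha(\hat\lambda(A)-\lambda(A))\big)\le\exp(4\alpha^2/s_i)\qquad\text{for }|\alpha|\le s_i/2.$$
Markov's inequality with $\alpha=\pm s_i\varepsilon_i/8$ yields
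$$P\big(|\hat\lambda(A)-\lambda(A)|>\varepsilon_i\big)\le2\exp(-s_i\varepsilon_i^2/16)\le2\exp(-\ell).$$
By a union bound over $\Theta$, the phase is inaccurate with probability at most $n^{-2}$. At most $n$ tests and $n$ phases start by time $n$. So an irregular one starts by then with probability at most $2/n$, and such tests and phases contribute at most $2$ to the regret.

*Regular tests and phases.* By Lemma 1 and validity, there are at most $D+M+1$ regular tests, each of length $T$. A regular phase $0$ has expected length at most $2Ds_0/\theta$. By (2), a regular phase $i\ge1$ has expected length at most $\mathrm eDs_i/f^*$, and hence expected regret $O(2^iD\ell)$.

Fix $\varepsilon>0$. The regular phases $i\ge1$ with $2^{1-i}>\varepsilon$ contribute $O(D\ell/\varepsilon)$ in total. By (2), the remaining ones contribute at most $nf^*\varepsilon$. Setting $\varepsilon=\sqrt{D\ell/(f^*n)}$ proves the lemma. ∎

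### A.2 Counting Rejections

Write $\gamma=\gamma_j$, and set $\theta=\gamma/4$ and $\eta=\gamma/8$. Add $K$ dummy items that never fail. Pad each solution $A$ with dummy items, in a fixed way, to a set $\bar A$ of size $K$.

The screen keeps a number $U(S)$, initially $1$, for each $j$-subset $S$ of the $L+K$ items. When $A$ is rejected, it updates
$$U(S)\leftarrow\min\Big\{U(S),\ 1-\sum_{e\in S}\hat b(e)+\eta\Big\}\qquad\text{for all $j$-sets }S\subseteq\bar A.$$
Let $\bar U(A)$ be the average of $U(S)$ over the $j$-subsets of $\bar A$. Solution $A$ is plausible if $\bar U(A)\ge\varphi^{j/K}$.

Suppose that all tests are accurate. An item of $S$ is named only when some item of $S$ fails, so $\sum_{e\in S}\hat b(e)\le1-f(S)+\eta$. Therefore $U(S)\ge f(S)\ge0$ at all times. Each item of $\bar A^*$ lies in a fraction $j/K$ of its $j$-subsets. The inequality of arithmetic and geometric means then gives $\bar U(A^*)\ge(f^*)^{j/K}$, so $A^*$ stays plausible.

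Now suppose that $A$ is rejected. Before the test, $\bar U(A)\ge\varphi^{j/K}$. The average of $\sum_{e\in S}\hat b(e)$ over the $j$-subsets of $\bar A$ is $(j/K)(1-\hat f)\ge j/K-\theta$. So after the update,
$$\bar U(A)\le1-j/K+\theta+\eta\le\varphi^{j/K}-\gamma/2.$$
Each rejection thus lowers $\sum_SU(S)$ by at least $\frac\gamma2\binom Kj$. This sum starts at $\binom{L+K}j$ and stays nonnegative. The screen is therefore $M$-valid with
$$M=\frac2\gamma\binom{L+K}j\Big/\binom Kj\le\frac2\gamma\Big(\frac{\mathrm e(L+K)}K\Big)^j\le\frac2\gamma\Big(\frac{6L}K\Big)^j.$$

We have $D=\tilde O(L)$ and $T=\tilde O(K/\gamma^2)$. Also $\ell=\tilde O(K)$, because $|\Theta|\le L^K$. Lemma 5 now gives the first claim of Theorem 1. If $\varphi\ge1/\mathrm e$, then
$$\gamma_1\ge\exp(-1/K)-1+1/K\ge1/(3K^2),$$
which gives the second. ∎

## B Proof of Theorem 2

### B.1 The Screen

Let $\theta=\varphi/8$, and let $G\ge2$ be the least integer with
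$$G\ge1000K^2L\theta^{-2}\log_2G.\tag{3}$$
Set $\eta=\theta/G$ and $\delta=5K/(\theta G)$. Then $\eta\le\theta/2$ and $\delta\le1/3$.

Let $Q=\{0,1/G,\dots,(G-1)/G\}$. A *candidate* is a vector $v\in Q^E$ of failure probabilities. Suppose that the $i$-th rejected test plays $A_i$ and records $\hat f_i$ and $\hat b_i$. Define
$$\Psi_i(v)=\sum_{e\in A_i}\psi(v(e),\hat b_i(e)),\qquad y_i=\ln\frac{1+\theta}{\hat f_i+\theta}.$$
A candidate $v$ is *consistent* if $|\Psi_i(v)-y_i|\le\delta$ for all rejections so far. Solution $A$ is plausible if $\prod_{e\in A}(1-v(e))\ge\varphi$ for some consistent $v$.

Suppose that all tests are accurate. Let $v^\circ(e)$ be the largest element of $Q$ that is at most $1-\bar w(e)$. By Lemma 3,
$$|\Psi_i(v^\circ)-y_i|\le K\Big(\frac2{\theta G}+\frac{2\eta}{\theta^2}\Big)+\frac\eta\theta\le\delta.$$
So $v^\circ$ is always consistent. Since $1-v^\circ\ge\bar w$, solution $A^*$ is always plausible.

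### B.2 Counting Rejections

Let $M=\lfloor1/(8\delta^2)\rfloor=\lfloor\theta^2G^2/(200K^2)\rfloor$. Suppose, for a contradiction, that $M$ tests reject. Let $v_i$ be a candidate that made $A_i$ plausible.

By Lemma 3, $\Psi_i(v_i)\le-\sum_{e\in A_i}\ln(1-v_i(e))\le\ln(1/\varphi)$. Since $\hat f_i<\theta$, we have $y_i\ge\ln(4/\varphi)$. Both $v_i$ and $v^\circ$ are consistent with the first $i-1$ rejections. Therefore
$$\Psi_i(v^\circ)-\Psi_i(v_i)\ge\ln4-\delta\ge1,\qquad|\Psi_k(v^\circ)-\Psi_k(v_i)|\le2\delta\quad(k<i).\tag{4}$$

Define vectors in $\mathbb R^{E\times Q}$ by
$$a_i(e,q)=\mathbb 1\{v^\circ(e)=q\}-\mathbb 1\{v_i(e)=q\},\qquad z_k(e,q)=\mathbb 1\{e\in A_k\}\,\psi(q,\hat b_k(e)).$$
Then $\langle a_i,z_k\rangle=\Psi_k(v^\circ)-\Psi_k(v_i)$, $\ \|a_i\|_2^2\le2L$, and $\|z_k\|_2^2\le KG/\theta^2$.

Let $V_i=I/(4L)+\sum_{k<i}z_kz_k^\top$. By (4), $a_i^\top V_ia_i\le1/2+4\delta^2M\le1$. By (4) and the Cauchy–Schwarz inequality, $z_i^\top V_i^{-1}z_i\ge1$. Hence
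$$\det V_{i+1}=(1+z_i^\top V_i^{-1}z_i)\det V_i\ge2\det V_i,$$
and so $\det(4LV_{M+1})\ge2^M$. On the other hand, each of the $LG$ eigenvalues of $4LV_{M+1}$ is at most
$$1+4LMKG/\theta^2\le1+LG^3/50\le G^4.$$
Thus $M\le4LG\log_2G$. But (3) gives $M>5LG\log_2G-1$, a contradiction.

The screen is therefore $M$-valid. We have $G=\tilde O(K^2L/\varphi^2)$ and $T=\tilde O(KG^2/\theta^2)$, so
$$(D+M)T=\tilde O(G^4/K)=\tilde O(K^7L^4/\varphi^8).$$
Lemma 5 completes the proof. ∎

## C Proof of Theorem 3

In both parts, we draw $A^*$ uniformly from the product set and give its items mean $\varphi^{1/K}$. It suffices to bound the regret averaged over $A^*$.

### C.1 Part (a)

Give all other items mean zero. Consider a solution $A$ with $i=|A\cap A^*|<j^*$. Since $i<K$, we have $f(A)=0$. Split $A$ into $A\cap A^*$ and $A\setminus A^*$. Condition (1) holds for the first part because $\gamma_i\le0$, and for the second because $f(A\setminus A^*)=0$. Give $A$ the random order of Lemma 4. Its feedback is then reward zero and a uniformly random item of $A$. Give all other solutions any order.

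Simulate the agent with this feedback at every step. The simulated choices are independent of $A^*$. Each shares at least $j^*$ items with $A^*$ with probability at most $\binom K{j^*}m^{-j^*}=1/N$. We can couple the real and simulated interactions so that they agree up to the first such choice.

So with probability at least $1-t/N$, the real choice at time $t$ has expected reward zero, and thus regret $\varphi$. Summing over $t\le\min\{n,\lfloor N/2\rfloor\}$ proves the claim. ∎

### C.2 Part (b)

Let $\Lambda=\ln(1/\varphi)$ and $\varepsilon=\sqrt{m(1-\varphi)/(8\varphi n)}$. Our assumption on $n$ gives $K\varepsilon\le\min\{1,\Lambda^2/2\}$. Give the items outside $A^*$ mean $\varphi^{1/K}\exp(-\varepsilon)$.

*The reports can be made uniform.* Fix $A$ and let $x=|A\cap A^*|/K$. Then $f(A)=\varphi\exp(-(1-x)K\varepsilon)$. The part $A\setminus A^*$ satisfies (1), because
$$f(A\setminus A^*)\le f(A)^{1-x}\le1-(1-x)(1-f(A)).$$
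For the other part, note that $1-\varphi^x-x(1-\varphi)-\frac12\varphi\Lambda^2x(1-x)$ is concave on $[0,1]$ and vanishes at both ends. Therefore
$$1-f(A\cap A^*)=1-\varphi^x\ge x(1-\varphi)+\varphi x(1-x)K\varepsilon\ge x(1-f(A)).$$
By Lemma 4, every solution has a random order under which the named item is uniform given a failure. The agent can generate such reports itself, so we may assume that it observes only rewards.

*The reward-only problem.* Fix a group, and fix the items of $A^*$ in all other groups. Let $P_e$ be the law of the interaction when $e$ is the optimal item of this group. Let $P_0$ be the law when every item of the group has the lower mean. Let $n_e$ be the number of steps in which $e$ is chosen.

The reward distributions under $P_0$ and $P_e$ differ only when $e$ is chosen. They are then Bernoulli with means $p\exp(-\varepsilon)$ and $p$, for some $p\le\varphi$. Their KL divergence is at most
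$$\frac{(p\varepsilon)^2}{p(1-p)}\le\frac{\varphi\varepsilon^2}{1-\varphi}=\frac m{8n}.$$
The chain rule and Pinsker's inequality give
$$\mathbb E_e[n_e]\le\mathbb E_0[n_e]+n\sqrt{m\,\mathbb E_0[n_e]/(16n)}.$$
The counts $n_e$ in the group sum to $n$. By Jensen's inequality, the average of the right side over the group is at most $n/m+n/4\le3n/4$. So in each group, the agent chooses a suboptimal item in at least $n/4$ steps on average.

A step with $i$ suboptimal items has regret $\varphi(1-\exp(-i\varepsilon))\ge\varphi i\varepsilon/2$, since $i\varepsilon\le1$. The average regret is therefore at least $\varphi\varepsilon Kn/8\ge\frac1{23}\sqrt{\varphi(1-\varphi)KLn}$. ∎

## D Proof of Proposition 1

Redefine $f(A)=\prod_{e\in A}(1-\bar w(e))$, the probability of reward zero, and let $\lambda=-\ln f$. We change Algorithm 1 in three ways. We skip the tests and take $\Theta_0=\Theta$, with a cover built as in the later phases. A run now ends at the first zero reward, and $J$ counts the earlier steps. Finally, we keep the solutions whose $\hat\lambda$ is within $2^{-i-1}$ of the maximum.

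The regret of phase $0$ is at most its expected number of zero rewards, which is at most $Ds_0$. If $f^*=0$, some item of the optimal solution has mean one. This item lies in some $B_k$, so phase $0$ never ends and $R(n)\le Ds_0$.

Otherwise all $\lambda(A)$ are finite, and the concentration argument of Lemma 5 applies unchanged. In a regular phase $i\ge1$, every $A\in\Theta_i$ satisfies $f^*\le f(A)\le f^*\exp(2^{1-i})$. The phase then has expected length at most $Ds_i/f^*$ and regret at most $2^{2-i}f^*$ per step. Summing as in Lemma 5 gives $R(n)=O(\sqrt{f^*nD\ell}+D\ell)$. ∎

## E Technical Lemmas

**Proof of Lemma 1.** Let $x_1,\dots,x_d$ be the incidence vectors and $W_i=\sum_{k\le i}x_kx_k^\top$. Let $\Pi_i$ be the product of the nonzero eigenvalues of $W_i$, with $\Pi_0=1$.

If $x_i$ lies in the span of its predecessors, then $\Pi_i=(1+x_i^\top W_{i-1}^+x_i)\Pi_{i-1}$. Here $x_i^\top W_{i-1}^+x_i$ is the least value of $\|c\|_2^2$ subject to $x_i=\sum_{k<i}c_kx_k$. It exceeds one by assumption, so $\Pi_i>2\Pi_{i-1}$.

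Otherwise, let $h_i$ be the distance of $x_i$ from that span. A Schur complement gives $\Pi_i=h_i^2\Pi_{i-1}$. This case occurs at most $L$ times. The product of the $h_i^2$ is the Gram determinant of linearly independent integer vectors, so it is at least one.

Every eigenvalue of $W_d$ is at most $\operatorname{tr}W_d\le dK$. Hence $2^{d-L}\le\Pi_d\le(dK)^L$. With $y=d/L$, this gives $2^y\le2yL^2$. Either $y\le4$, or $y\le2^{y/2}$ and so $y\le2\log_2(2L^2)$. In both cases, $y\le4\log_2(2L)$. ∎

**Proof of Lemma 2.** Write $f=f(A)$. The case $f=1$ is trivial, so let $f<1$. Let $Z$ be the maximum of $J$ independent standard exponential variables, with $Z=0$ when $J=0$. Then $\mathbb E[Z\mid J]=H_J=Y$. For $z\ge0$,
$$P(Z\le z)=\sum_{k\ge0}f(1-f)^k(1-\mathrm e^{-z})^k=\frac f{f+(1-f)\mathrm e^{-z}}.$$
Integrating the tail gives $\mathbb EZ=-\ln f=\lambda(A)$. The same formula shows that $Z$ has the law of $\max\{0,X+\ln\frac{1-f}f\}$, where $X$ is standard logistic. This is a 1-Lipschitz function of $X$.

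Let primes denote independent copies. By Jensen's inequality, used twice, and symmetry,
$$\mathbb E\,\mathrm e^{\alpha(Y-\lambda(A))}\le\mathbb E\,\mathrm e^{\alpha(Z-Z')}=\mathbb E\cosh(\alpha(Z-Z'))\le\mathbb E\cosh(\alpha(X-X'))=\Big(\frac{\pi\alpha}{\sin\pi\alpha}\Big)^2.$$
The last equality uses the logistic moment generating function. For $|\alpha|\le1/2$, Euler's product formula gives
$$\ln\frac{\pi\alpha}{\sin\pi\alpha}=-\sum_{k\ge1}\ln\Big(1-\frac{\alpha^2}{k^2}\Big)\le4\ln\frac43\cdot\frac{\pi^2}6\,\alpha^2\le2\alpha^2.\qquad∎$$

**Proof of Lemma 3.** Let $h(q,b)=qb/(b+\theta q)$ with $h(0,0)=0$, so that $\psi=-\ln(1-h)$. Let the order be $e_1,\dots,e_r$. Set $q_k=1-\bar w(e_k)$ and $p_k=\prod_{i<k}\bar w(e_i)$. Then $b(e_k)=p_kq_k$, and
$$1-h(q_k,b(e_k))=1-\frac{p_kq_k}{p_k+\theta}=\frac{p_{k+1}+\theta}{p_k+\theta}.$$
This also holds when $q_k=0$. The product over $k$ telescopes, with $p_1=1$ and $p_{r+1}=f(A)$, which proves the identity.

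The function $h$ is continuous on $[0,1]^2$, with $h(q,0)=0$ and $0\le h\le q$. Away from the origin,
$$\partial_qh=\frac{b^2}{(b+\theta q)^2}\in[0,1],\qquad\partial_bh=\frac{\theta q^2}{(b+\theta q)^2}\in[0,1/\theta].$$
In particular, $h\le h(1,1)=1/(1+\theta)$. Hence $\psi\le\ln(1+1/\theta)\le1/\theta$ and $1/(1-h)\le2/\theta$. The Lipschitz bound follows from the chain rule. ∎

**Proof of Lemma 4.** Call the parts $S$ and $S'$. Shuffle each uniformly, and put $S$ before $S'$ with probability $\beta$ and after it otherwise. The probability that an item of $S$ is named is affine in $\beta$. By (1), its value at $\beta=1$ is
$$1-f(S)\ge\frac{|S|}K(1-f(A)),$$
and its value at $\beta=0$ is
$$(1-f(A))-(1-f(S'))\le\frac{|S|}K(1-f(A)).$$
So for some $\beta\in[0,1]$ it equals $\frac{|S|}K(1-f(A))$. By symmetry within each part, every item is then named with probability $(1-f(A))/K$. ∎
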